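\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{Minimum aberration under conditional models:\\ a sharp lower bound and a separation from the traditional criterion}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regular two-level designs with $N$ runs and $n$ factors are studied under the conditional model of Chang (2019), which has two pairs of conditional and conditioned factors.
For $N\ge256$ and $N/4+2\le n\le N/2$, we give a lower bound on the first three-factor interaction term of a minimum aberration design.
The bound has order $N^3$ and is attained up to $O(N^2)$.
Every optimal design is built from a bent function of four variables when $n\le17N/64$, from the repeatedly doubled $2^{5-1}$ design with three classes left intact when $17N/64<n\le5N/16$, and from an even design after that.
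For $n=N/4+2$ the optimum is explicit and essentially unique.
The agreement with the traditional criterion observed for 16 runs does not persist: for at least $N/8-O(\log N)$ values of $n$, no regular design has minimum aberration under both models.
\end{abstract}

\section{Introduction}

Regular two-level designs are usually ranked by the minimum aberration criterion of Fries and Hunter (1980).
In some experiments, however, the effects of one factor are wanted separately at each level of another.
Mukerjee, Wu and Chang (2017) formulated a \emph{conditional model} and an aberration criterion for one such pair of factors.
Chang (2019) treated two pairs, gave a complementary set theory for the first four word counts, and found optimal regular designs with 16 and 32 runs by computer.
His 16-run designs also have minimum aberration in the traditional sense, which he took as support for running traditional designs when conditional effects are to be analysed.
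His 32-run designs with 11 and 12 factors lack this property, but the tables do not show whether such exceptions are rare.

More is known for the traditional criterion.
Using the work of Davydov and Tombak (1990), Chen and Cheng (2006) and Xu and Cheng (2008) proved that for $17N/64\le n\le5N/16$ every minimum aberration design is a projection of the repeatedly doubled $2^{5-1}$ design.

We obtain a counterpart for the conditional model with two pairs, for regular designs with $N\ge256$ and $N/4+2\le n\le N/2$.
In this range many designs tie in all the two-factor interaction terms, and the first term that separates them counts words of length four.
We determine its minimum up to a relative error $O(1/N)$, together with the structure of the optimal designs.
There are three regimes, and the minimum jumps at both boundaries.
The first regime comes from a 17-factor design in 64 runs that is not optimal for the traditional criterion.
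We deduce that the two criteria have no common optimum for at least one eighth of all $n$, asymptotically.

Section 2 recalls the criterion and disposes of its first six terms.
Section 3 describes the designs that minimize them, and Section 4 proves the lower bound.
Matching designs are constructed in Section 5, which contains the main theorem.
The two criteria are compared in Section 6, and Section 7 lists what remains open.

\section{The aberration criterion and its first six terms}

\subsection{Notation}

Let $V=\mathrm{GF}(2)^r$ and $N=2^r$.
A regular design is given by vectors $b_1,\dots,b_n$ spanning $V$.
Factor 1 is conditional on factor 2, and factor 3 on factor 4.
Put
\[
T=\{b_1,\dots,b_n\},\qquad U=T\setminus\{b_1,b_3\},\qquad m=n-2,
\]
and for $i=1,3$ put $d_i=b_i+b_{i+1}$ and $L_i=\{0,b_i,b_{i+1},d_i\}$.
Following Chang (2019), we admit only designs meeting his conditions for universal optimality.
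For regular designs these say that $b_1,\dots,b_n,d_1,d_3$ are distinct and nonzero.
All optimality statements below are among regular designs.

A \emph{word} of length $l$ in $S\subseteq V$ is an $l$-subset with sum zero, and $A_l(S)$ is the number of such words.
We call $S$ a \emph{cap} if $S\cap(S+S)=\emptyset$, which means resolution at least IV.
We call $S$ \emph{even} if it misses a hyperplane.
The traditional criterion minimizes $A_3(T),A_4(T),\dots$ in turn.

Under the conditional model, the unconditional main effects correspond to $U$ and the conditional ones to $b_1,d_1,b_3,d_3$.
An interaction of type $(s,l)$ is formed by choosing $s$ of the two pairs, one of $b_i,d_i$ for each chosen pair, and $l-s$ members of $U$ other than the $b_{i+1}$ of the chosen pairs.
Its vector is the sum of these $l$ vectors.
The bias measures $K_{sl}(0)$ and $K_{sl}(1)$ count the interactions of type $(s,l)$ whose vector is that of an unconditional or a conditional main effect, respectively.
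A minimum aberration design under the conditional model minimizes in turn the terms of
\[
K=\{K_{02}(0),K_{02}(1),K_{12}(0),K_{12}(1),K_{22}(0),K_{22}(1),K_{03}(0),K_{03}(1),\dots\}.
\]
Let $\lambda_i$ be the number of 2-subsets of $U$ with sum $b_i$ or $d_i$.
Let $\kappa$ be the number of members of $U$ in $\{b_1,d_1\}+\{b_3,d_3\}$.
By Theorem 3 of Chang (2019), or directly, the first seven terms of $K$ are
\begin{equation}\label{seven}
3A_3(U),\quad \lambda_1+\lambda_3,\quad 2(\lambda_1+\lambda_3),\quad 2\kappa,\quad \kappa,\quad 0,\quad 4A_4(U).
\end{equation}
Exchanging $b_i$ with $d_i$ changes $T$ but leaves $U$ and $K$ unchanged.
The four designs related in this way are called \emph{twins}.

\subsection{Tight designs}

Let $\mu_i$ be the number of cosets of $L_i$ that miss $U$.
A design is \emph{tight} if $U$ is a cap and $\mu_1=\mu_3=0$.
Part (a) below is a coset count of the kind used for clear two-factor interactions; compare Chen and Hedayat (1998).

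\begin{thm}\label{tight}
Suppose that $U$ is a cap.
\begin{enumerate}
\item[(a).] $\lambda_i=m-N/4+\mu_i$ for $i=1,3$.
\item[(b).] A tight design has $\kappa=2$.
\item[(c).] A tight design has a twin for which $T$ is a cap.
\end{enumerate}
\end{thm}

\begin{proof}
No two members of $U$ differ by $b_{i+1}$.
So a coset of $L_i$ holds at most two members of $U$, and exactly $\lambda_i$ cosets hold two.
This gives (a).

For (b), two members of $U$ counted by $\kappa$ cannot share a summand, so $\kappa\le2$.
The set $U$ meets both $b_3+L_1$ and $d_3+L_1$.
It contains neither $b_3$ nor $d_3$, and it contains at most one of $b_2+b_3$ and $b_2+d_3$.
Hence $\kappa\ge1$.
If $\kappa=1$, pass to a twin in which the member counted is $d_1+d_3$.
The cosets $b_3+L_1$ and $b_1+L_3$ then force $b_2+b_3$ and $b_1+b_4$ into $U$.
Their sum is $d_1+d_3\in U$, a contradiction.

For (c), suppose that $x,x+b_i,y,y+d_i\in U$.
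Then $U+U$ contains the whole coset $x+y+L_i$, which meets $U$.
This is impossible, so we can choose a twin with $b_1,b_3\notin U+U$.
It remains to arrange that $b_1+b_3\notin U$.
If $m=N/4$, then $\lambda_1=\lambda_3=0$, so all four twins are available, and (b) supplies a suitable one.
If $m>N/4$, there is an $x$ with $x,x+d_1\in U$.
Were $b_1+b_3$ in $U$, the coset
\[
x+b_3+L_1=\{x,x+d_1\}+\{b_3,b_1+b_3\}
\]
would miss $U$.
\end{proof}

Section 5 constructs tight designs for all $N\ge256$ and $N/4+2\le n\le N/2$.
In this range, (\ref{seven}) and Theorem \ref{tight} show that the tight designs are exactly those minimizing the first two terms of $K$, and that they tie in the first six.
A minimum aberration design therefore minimizes $A_4(U)$ among tight designs.

\section{Regular designs: the structure of tight designs}

The fibres of a linear surjection defined on $V$ are called its \emph{classes}.
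Taking the inverse image of a set is the same as doubling it repeatedly.
Let $C_5\subset V$ be the inverse image of the five vectors of the $2^{5-1}$ design with $I=ABCDE$.
We use three known results.

\begin{enumerate}
\item[(F1).] (Davydov and Tombak, 1990; see Chen and Cheng, 2006, Section 3.)
A maximal cap with more than $N/4$ points equals $\sigma^{-1}(X)$, where $\sigma$ is a linear surjection onto a space of size $M$ and $X$ is a maximal cap with $M/4+1$ points.
The cap is even unless $M\ge16$, and it is a copy of $C_5$ if $M=16$.
For $M=32$, $X$ is unique and has seven words of length four.
They involve seven of its points; each of these lies in four of the words, and any two lie in a common one (Xu and Cheng, 2008, Section 5).

\item[(F2).] (Bruen and Wehlau, 1999, Theorem 3.16.)
A cap containing more than a quarter of a binary vector space misses some subspace of codimension two.

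\item[(F3).] (Gallai, 1967; see Gy\'arf\'as and Simonyi, 2004.)
Colour the edges of a complete graph on at least two vertices so that no triangle has three colours.
Then the vertices can be partitioned into at least two parts with at most two colours occurring between the parts.
\end{enumerate}

The decomposition of three-coloured projective spaces that we draw from (F3) is known; see Chun et al. (2025), and Kemperman (1960) for a related theorem on sumsets.
Our step is to show that a tight design gives such a colouring.

\begin{thm}\label{structure}
Consider a tight design for which $T$ is a cap and is not even.
Let $\sigma^{-1}(X)$ be a maximal cap containing $T$, as in (F1).
\begin{enumerate}
\item[(a).] The points $\sigma(b_1),\sigma(b_2)$ are distinct and lie in no common word of length four in $X$.
The classes of all other points of $X$ are contained in $U$.
\item[(b).] There are $J=2^j\ge4$, a linear surjection $\pi:V\to\mathrm{GF}(2)\times\mathrm{GF}(2)\times\mathrm{GF}(2)^j$ and a binary function $\varphi$ on the nonzero vectors of $\mathrm{GF}(2)^j$ with the following property.
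The $J-1$ \emph{outer classes} $\pi^{-1}(1,\varphi(z),z)$, $z\ne0$, are contained in $U$, and the rest of $T$ lies in the three \emph{inner classes}
\[
P_1=\pi^{-1}(1,0,0),\qquad P_2=\pi^{-1}(1,1,0),\qquad P_3=\pi^{-1}(0,1,0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (a), put $F=\sigma(L_1)$.
The set $X$ meets every coset of $F$.
Since $M/4+1<M/2$, the subspace $F$ has four elements.
Thus $X$ has the two points $\sigma(b_1),\sigma(b_2)$ in $F$ and exactly one point in each other coset.
In particular, no other pair in $X$ has sum $\sigma(d_1)$.
If $\sigma(x)\in X\setminus F$, then $x$ is the only point of $x+L_1$ in $\sigma^{-1}(X)$, so tightness gives $x\in U$.

For (b), write $\sigma(V)=F\times Z$, where $\dim Z\ge2$, and $X\setminus F=\{(\psi(z),z):z\ne0\}$.
Because $X$ is a cap,
\begin{equation}\label{line}
\psi(z)+\psi(z')+\psi(z+z')\ne0\qquad\text{for distinct nonzero }z,z'.
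\end{equation}

We first find a linear map $\ell:Z\to F$ such that $\psi+\ell$ is nowhere zero.
For this purpose we may assume $\dim Z\ge5$.
Indeed, (\ref{line}) is preserved if we extend $\psi$ to a product $Z\times Z'$ by giving it the value $\psi(z)$ when $z\ne0$ and a fixed nonzero value when $z=0$.
For each nonzero $c\in F$, the graph of $\psi$ together with $F\setminus\{0,c\}$ is a cap with $|Z|+1$ points.
By (F2) it misses a subspace $W_c$ of codimension two.
If some $W_c$ meets $F$ only in zero, it is the graph of the required $\ell$.

Otherwise $W_c\cap F=\{0,c\}$ for all three $c$, and $W_c$ projects onto a hyperplane $Z_c$ of $Z$.
Let $f_c$ be the nonzero functional on $F$ with $f_c(c)=0$.
Then
\[
W_c=\{(x,z):z\in Z_c,\ f_c(x)=\ell_c(z)\}
\]
for some linear functional $\ell_c$ on $Z_c$.
Hence $f_c(\psi(z))=1+\ell_c(z)$ for nonzero $z\in Z_c$.
The three $f_c$ sum to zero, so $\sum_c\ell_c$ equals one at every nonzero point of $\bigcap_cZ_c$.
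That space has dimension at least two, a contradiction.

After a linear change of coordinates, then, $\psi$ is nowhere zero.
Give the edge $zz'$ of the complete graph on $Z$ the colour $\psi(z+z')$.
The three nonzero elements of $F$ sum to zero, so by (\ref{line}) no triangle has three colours.
By (F3), the edges of some colour $c\in F\setminus\{0\}$ do not connect $Z$.
That is, $H=\operatorname{span}\{z:\psi(z)=c\}$ is a proper subspace.
If $\psi(z)=c$ and $z'\notin H$, then $\psi(z')$ and $\psi(z+z')$ both differ from $c$, and so they are equal.
Thus $\psi$ is constant on each coset other than $H$, with a value outside $\{0,c\}$.

If $H$ is a hyperplane, apply the last paragraph to $\psi$ on $H$, obtaining $H'\subsetneq H$ and a colour $c'$.
By adding a linear map that vanishes on $H$, move the constant value of $\psi$ on $Z\setminus H$ outside $\{0,c'\}$.
Then $H',c'$ can replace $H,c$.
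So we may assume that $H$ has codimension $j\ge2$.
Choose coordinates on $F$ with $c=(0,1)$, and let $\pi$ be $\sigma$ followed by reduction modulo $H$.
Part (a) now gives (b).
\end{proof}

\section{A lower bound for the seventh term}

Let $E(S)$ be the number of ordered quadruples from $S$ with sum zero.
Writing $\widehat S(\chi)=\sum_{x\in S}\chi(x)$ for the characters $\chi$ of $V$, we have
\[
E(S)=3|S|^2-2|S|+24A_4(S)=N^{-1}\sum_\chi\widehat S(\chi)^4.
\]
Fix a linear surjection whose classes have size $h$, and let $a(y)$ be the proportion of the class of $y$ that belongs to $S$.
Separating the characters that are trivial on the kernel gives
\begin{equation}\label{split}
E(S)=h^3Q+R(S),\qquad Q=3\Big\{\sum_y a(y)^2\Big\}^2-2\sum_y a(y)^4+24\Lambda .
\end{equation}
Here $\Lambda$ is the sum of $a(y_1)a(y_2)a(y_3)a(y_4)$ over the 4-subsets with sum zero, and $R(S)\ge0$ is the contribution of the other characters.
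The value of $R(S)$ is unchanged if whole classes are added, or if $S$ is replaced by its complement in a union of classes.
Taking a hyperplane as the kernel shows that an even set has $E(S)\ge2|S|^4/N$.

From now on $t=N/64\ge4$.
Define
\begin{align*}
\Phi_1(w)&=1816+360w+96w^2+w^4,\\
\Phi_2(w)&=1952+320w+48w^2+2w^3+w^4/8,\\
\Phi_3(w)&=(16+w)^4/32.
\end{align*}
With $v=1+w/4$ we have $\Phi_2(w)=64(21+9v^2+v^4/2)$.
Expanding the differences gives
\begin{equation}\label{order}
\Phi_2\ge\Phi_1+48\ \text{ on }[0,1],\qquad \Phi_3\ge\Phi_2+96\ \text{ on }[0,4].
\end{equation}
Write six of the coordinates of $V$ as $(x,y,z)$ with $z\in\mathrm{GF}(2)^4$.
Let $Y$ consist of the $16t$ points for which
\[
(x,y,z)=(0,1,0)\qquad\text{or}\qquad x=1,\ z\ne0,\ y=z_1z_2+z_3z_4 .
\]
Let $P$ consist of the $t$ points with $(x,y,z)=(1,0,0)$.
Then $Y\cup P$ is a cap.
It is a repeated double of one of the five maximal 17-factor designs in 64 runs found by Block and Mee (2003).

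\begin{thm}\label{lower}
Consider a tight design with $N\ge256$ for which $T$ is a cap.
Let $S$ be $U$ or $T$, and put $w=|S|/t-16$.
\begin{enumerate}
\item[(a).] If $n\le17t$, then $E(S)\ge t^3\Phi_1(w)$.
If also $S=U$ and $E(U)<t^3\Phi_1(w)+t^2$, then $Y\subseteq U\subseteq Y\cup P$ in suitable coordinates.
\item[(b).] If $17t<n\le20t$, then $E(S)\ge t^3\Phi_2(w)$.
If also $E(S)<t^3\{\Phi_2(w)+89\}$, then $T\subseteq C_5$ in suitable coordinates, and $U$ contains three classes of $C_5$.
\item[(c).] If $n>20t$, then $T$ is even and $E(S)\ge t^3\Phi_3(w)$.
\end{enumerate}
\end{thm}

\begin{proof}
An even $S$ has $E(S)\ge t^3\Phi_3(w)$.
With (F1) this proves (c).
By (\ref{order}), it also allows us to assume in (a) and (b) that $S$ is not even.

For (b), the number $M$ in (F1) is 16 or 32, and $w\ge1-1/t\ge3/4$.
Apply (\ref{split}) to $\sigma$.
By Theorem \ref{structure}(a), all proportions on $X$ equal one except possibly two, say $a$ and $a'$.
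If $M=16$, then $h=4t$, $a+a'=v$ and
\begin{equation}\label{five}
Q=21+9v^2+v^4/2+9(a-a')^2+(a-a')^4/2\ \ge\ \Phi_2(w)/64 .
\end{equation}
If $M=32$, then $h=2t$, $w\le2$ and $a+a'=1+w/2$.
The two exceptional points share no word of length four.
So one of them, say the one with proportion $a'$, lies in no such word, and $\Lambda\ge3+4a$.
Therefore
\[
Q\ge205+96a+42\{a^2+(1+w/2-a)^2\}.
\]
The right side is increasing for $a\ge w/2$, and $a\ge w/2$ because $a'\le1$.
Hence $8Q\ge1976+384w+84w^2\ge\Phi_2(w)+89$ for $3/4\le w\le2$.
This proves (b).

For (a), we have $0\le w\le1$.
Apply (\ref{split}) to the map $\pi$ of Theorem \ref{structure}(b), so that $h=16t/J$.
Let $a_i$ be the proportion of $P_i$ in $S$, and write
\[
a_1+a_2+a_3=1+\eta,\qquad \gamma=1-a_3,\qquad p_k=a_1^k+a_2^k+a_3^k .
\]
Then $\eta=Jw/16\ge0$.
A point of $S$ in one inner class translates the second inner class onto the third.
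Since $S$ is a cap,
\begin{equation}\label{inner}
a_i>0\ \text{ implies that the other two proportions sum to at most one.}
\end{equation}
In particular each nonzero $a_i$ is at least $\eta$, and $\eta\le1$.
As $S$ is not even, $a_3>0$.
Consequently
\[
a_1+a_2=\eta+\gamma\le1,\qquad a_1^2+a_2^2\ge\eta(a_1+a_2)\ge\eta^2 .
\]

Let $\Gamma=\{(1,\varphi(z),z):z\ne0\}$, and let $\Gamma_i$ be $\Gamma$ with the point $\pi(P_i)$ added, $i=1,2$.
Put $\alpha=A_4(\Gamma)$ and $\alpha_i=A_4(\Gamma_i)$.
A word of length four in $\pi(S)$ cannot contain $(0,1,0)$, because of the first coordinate.
Nor can it contain both $(1,0,0)$ and $(1,1,0)$.
Thus
\begin{align*}
\Lambda&=(1-a_1-a_2)\alpha+a_1\alpha_1+a_2\alpha_2,\\
Q&=3(J-1)^2-2(J-1)+6(J-1)p_2+(3p_2^2-2p_4)+24\Lambda,
\end{align*}
where $3p_2^2-2p_4=\sum_ia_i^4+6\sum_{i<k}a_i^2a_k^2$.
There are four cases.

\emph{The case $J=4$.}
The three points of $\Gamma$ sum to $\pi(P_1)$ or $\pi(P_2)$, say the former, so $\Lambda=a_1$.
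With $c=a_2+a_3$,
\[
Q\ge21+9c^2+c^4/2+24a_1+18a_1^2 .
\]
Here $v=c+a_1$.
If $a_1>0$, then $c\le1$ by (\ref{inner}), and so
\[
9v^2+v^4/2-(9c^2+c^4/2)\le20a_1+15a_1^2 .
\]
Whether or not $a_1>0$, it follows that $E(S)\ge t^3\Phi_2(w)\ge t^3\{\Phi_1(w)+48\}$.

\emph{The case $J=8$.}
Any seven points of $\Gamma_i$ form 21 pairs, whose sums lie among the 14 vectors $(0,y,z)$ with $z\ne0$.
There are at least seven coincidences between sums, and each word of length four accounts for three.
So any seven points contain at least three words.
This gives $\alpha\ge3$ and $\alpha_i\ge8\cdot3/4=6$.
Hence
\[
Q\ge205+42\{(1-\gamma)^2+\eta^2\}+72(\eta+\gamma)\ge246+72\eta+42\eta^2 .
\]
As $\eta=w/2$, we get $E(S)\ge t^3(1968+288w+84w^2)\ge t^3\{\Phi_1(w)+67\}$.

\emph{The case $J\ge32$.}
We have $Jh\le|S|\le(J+1)h$.
The trivial character has $\widehat S=|S|$.
The character given by the first coordinate has $|\widehat S|=|S|-2a_3h\ge(1-2/J)|S|$.
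For $J\ge64$ these two give $NE(S)\ge1.88|S|^4$.
For $J=32$, use also the $2J$ characters of the quotient that equal $-1$ at $e=(0,1,0)$.
By Parseval's identity their values of $\widehat S^{\,2}$ sum to
\[
2Jh^2\sum_{\{y,y+e\}}\{a(y)-a(y+e)\}^2\ge2J(J-1)h^2 .
\]
Their fourth powers therefore sum to at least $2J(J-1)^2h^4\ge0.05|S|^4$.
Since $1+(15/16)^4+0.05>1.82$, we have $NE(S)\ge1.82|S|^4$ for all $J\ge32$.
On the other hand, $\Phi_1(w)\le1.78(16+w)^4/64$ on $[0,1]$.
Hence $E(S)\ge t^3\{\Phi_1(w)+40\}$.

\emph{The case $J=16$.}
Now $h=t$ and $\eta=w$.
For $\xi\in\mathrm{GF}(2)^4$ let $G(\xi)=\sum_{z\ne0}(-1)^{\varphi(z)+\xi\cdot z}$.
Computing $E(\Gamma)$ and $E(\Gamma_i)$ by characters gives
\[
768\alpha=30000+\sum_\xi G(\xi)^4,\qquad
768\alpha_i=41984+\sum_\xi\{G(\xi)\pm1\}^4,
\]
with the plus sign for $i=1$ and the minus sign for $i=2$.
Since $\sum(G\pm1)^2=256$, we have $\alpha_i\ge60$.
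Equality holds exactly when $|G\pm1|=4$ everywhere, that is, when the corresponding extension of $\varphi$ to $z=0$ is bent.

The integers $G(\xi)$ are odd and $\sum G^2=240$.
Summing $(G^2-9)(G^2-25)\ge0$ gives $\sum G^4\ge4560$, so $\alpha\ge45$.
Changing $\xi$ reverses eight terms of $G$, so all its values are congruent modulo four.
Thus $\alpha=45$ exactly when the values all lie in $\{3,-5\}$ or all lie in $\{-3,5\}$, that is, when one of the two extensions is bent.

We now have
\[
\Lambda\ge45+15(w+\gamma),\quad p_2\ge1+w^2-2\gamma,\quad 3p_2^2-2p_4\ge1+6w^2+w^4-16\gamma .
\]
Substitution gives $Q\ge\Phi_1(w)+164\gamma$, which completes the proof of the bound in (a).

Finally suppose that $S=U$ and $E(U)<t^3\Phi_1(w)+t^2$.
Then $J=16$ and $w<1$.
Also $\gamma=0$, because $\gamma$ is a multiple of $1/t$.
By (\ref{inner}), $\{a_1,a_2\}=\{w,0\}$; say $a_i=w$.
Then
\[
Q-\Phi_1(w)=24\{(1-w)(\alpha-45)+w(\alpha_i-60)\}.
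\]
This is a nonnegative multiple of $1/t$ and is less than $1/t$, so it vanishes.
Thus $\varphi$ has a bent extension, and if $w>0$ the $i$th extension is bent.
Every bent function of four variables equals $z_1z_2+z_3z_4$ plus an affine function after a linear change of $z$ (Rothaus, 1976).
The affine function is removed by adding a linear function of $(x,z)$ to $y$.
In these coordinates $Y\subseteq U\subseteq Y\cup P$.
\end{proof}

\section{Minimum aberration designs}

\begin{thm}\label{main}
Let $N\ge256$ and $N/4+2\le n\le N/2$, and put $w=m/t-16$.
Let $\Phi$ be $\Phi_1$, $\Phi_2$ or $\Phi_3$ according as $n\le17t$, $17t<n\le20t$ or $n>20t$.
Every regular minimum aberration design under the conditional model is tight and satisfies
\[
t^3\Phi(w)\ \le\ 6K_{03}(0)+3m^2-2m\ \le\ t^3\Phi(w)+N^2/8 .
\]
In suitable coordinates, and up to twins, it has the following form.
\begin{enumerate}
\item[(a).] If $n\le17t$, then $U=Y\cup A$, where $A$ has the fewest words of length four among the subsets of $P$ of size $m-N/4$.
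\item[(b).] If $17t<n\le20t$, then $T\subseteq C_5$, and $U$ contains three classes of $C_5$.
\item[(c).] If $n>20t$, then $T$ is even.
\item[(d).] If $n=N/4+2$, the design is unique up to isomorphism and twins.
It has $U=Y$ and $b_1,b_3\in P$, with $b_2,b_4$ in the class of $(0,1,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
The middle expression is $E(U)$.
We construct tight designs with small $E(U)$ and then apply Theorems \ref{tight} and \ref{lower}.
The designs span $V$, because a cap with more than $N/4$ points cannot lie in a hyperplane.

For (a), take any $A\subseteq P$ of size $k=wt\le t-2$ and put $U=Y\cup A$.
Choose distinct $b_1,b_3\in P\setminus A$.
Choose distinct $b_2,b_4$ in the class of $(0,1,0)$ so that $d_1\ne d_3$, which is possible as $t\ge4$.
On a coset of $L_i$ the coordinate $z$ is constant and $(x,y)$ takes all four values.
The coset therefore meets $Y$, and the design is tight.
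By the case $J=16$ above,
\[
E(U)=t^3\Phi_1(w)+R(A)=t^3\Phi_1(w)+E(A)-k^4/t .
\]
Four distinct random points of $P$ have sum zero with probability $1/(t-3)$.
Averaging, some $A$ satisfies
\[
E(A)\le3k^2-2k+k^2(k-1)(k-2)/t\le k^4/t+3k^2(1-k/t)<k^4/t+t^2 .
\]
Theorem \ref{lower}(a) now gives (a) and the bounds in this range.

For (b) and (c), let $C$ be $C_5$ and the complement of a hyperplane, respectively.
In (b), let $\Pi$ be the union of two classes of $C$, and take distinct $d_1,d_3$ in the sum of these classes.
In (c), let $\Pi=C$, and take distinct nonzero $d_1,d_3$ in the hyperplane.
Write $|\Pi|=4\nu$ and $u=|C|-m$.
Then $2\le u\le3t+1$ in (b) and $2\le u\le12t+1$ in (c), so $u\le2\nu$.

Each of the $\nu$ cosets of $\operatorname{span}\{d_1,d_3\}$ in $\Pi$ splits into two pairs with difference $d_1+d_3$.
Select one pair from each coset, independently and uniformly.
The expected number of ordered quadruples of distinct selected points with sum zero is
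\[
3(2\nu)(2\nu-2)+\tfrac12(2\nu)(2\nu-2)(2\nu-4)\le4\nu^3 .
\]
The first term counts the quadruples whose first three points include a selected pair, and the second counts the rest.
Let $B$ be a uniformly random $u$-subset of the $2\nu$ selected points.
Four given selected points lie in $B$ with probability at most $(u/2\nu)^4$.
Hence $E(B)-u^4/(4\nu)$ has expectation at most $3u^2$.

In (b), let $\delta$ be the difference between the numbers of points of $B$ in the two classes.
Each coset contributes $0$, $1$ or $2$ to $\delta$ with an independent random sign.
So $\delta^2$ has expectation at most $2u$.
If $u=2$, we instead take two points from different cosets as $B$, and both estimates hold directly.

Put $U=C\setminus B$.
Choose $b_1,b_3\in B$ in different cosets, and let $b_{i+1}=b_i+d_i$.
No two points of $B$ differ by $d_1$ or $d_3$.
Thus $b_2,b_4$ are distinct members of $U$, and every pair in $\Pi$ with difference $d_i$ meets $U$.
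Every coset of $L_i$ contains such a pair or, in (b), meets one of the three remaining classes.
The design is therefore tight.

In (c), (\ref{split}) gives $E(U)=t^3\Phi_3(w)+E(B)-u^4/(4\nu)$.
For some $B$ the excess over $t^3\Phi_3(w)$ is at most $3(12t+1)^2<512t^2=N^2/8$.
In (b), (\ref{split}) and (\ref{five}) with $h=4t=2\nu$ give $R(U)=E(B)-(u^4+\delta^4)/(2h)$ and
\[
E(U)=t^3\Phi_2(w)+9h\delta^2+E(B)-u^4/(4\nu).
\]
So some $B$ has
\begin{equation}\label{upper}
E(U)\le t^3\Phi_2(w)+72tu+3u^2\le t^3\Phi_2(w)+266t^2<t^3\{\Phi_2(w)+89\}.
\end{equation}
Parts (b) and (c), with the bounds in their ranges, follow from Theorem \ref{lower}.

For (d), part (a) gives $U=Y$, and $\lambda_1=\lambda_3=0$.
So $b_i$ and $d_i$ lie outside $Y\cup(Y+Y)$.
Every derivative of $z_1z_2+z_3z_4$ in a nonzero direction is balanced.
It follows that the only points outside $Y\cup(Y+Y)$ are those in the classes of $(1,0,0)$ and $(1,1,0)$.
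Since $b_i+d_i\in Y$, one of $b_i,d_i$ lies in each of these classes.
Hence some twin has the stated form.
In that twin, $b_1+b_3$ and $b_2+b_4$ are independent vectors in the kernel of the projection onto $(x,y,z)$.
Extend them to a basis of the kernel, and choose a complement of the kernel containing $b_1$ and $b_2$.
In the resulting coordinates the design is completely specified.
\end{proof}

Table 1 summarizes the theorem.
Its last column gives the limit of $6NK_{03}(0)/n^4$ at the two ends of each range.

\begin{table}[h]
\caption{Regular minimum aberration designs under the conditional model, $N\ge256$}
\centering
\begin{tabular}{|l|l|c|}
\hline
range of $n$ & structure of $U$ & constant\\ \hline
$N/4+2\le n\le17N/64$ & $Y$ and part of $P$ & $1.773$ to $1.742$\\ \hline
$17N/64<n\le5N/16$ & $C_5$, with deletions in at most two classes & $1.779$ to $1.664$\\ \hline
$5N/16<n\le N/2$ & even & $2$\\ \hline
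\end{tabular}
\end{table}

For an example, represent vectors by integers, with $1,2,4,\dots$ as the basic factors.
The design in (d) has $(b_1,b_2,b_3,b_4)=(32,16,96,144)$, and $U$ consists of the positive integers below $N$ that are congruent modulo 64 to one of
\[
16,\ 33,\ 34,\ 36,\ 37,\ 38,\ 40,\ 41,\ 42,\ 47,\ 51,\ 55,\ 59,\ 60,\ 61,\ 62 .
\]
For $N=256$ it has 66 factors, and $K$ begins with $0,0,0,4,2,0,17344$.

\section{Comparing the traditional and conditional criteria}

\subsection{Designs of resolution IV}

We need the averaging bound of Xu and Cheng (2008, Corollary 2).
With $h=4t$ we have $24A_4(C_5)=65h^3-75h^2+10h$.
For $n\le20t$, some $n$-subset $T^*$ of $C_5$ has $A_4(T^*)\le(n/5h)^4A_4(C_5)$.
This gives
\begin{equation}\label{trad}
24A_4(T^*)\le1.664\,n^4/N,\qquad E(T^*)\le1.664\,n^4/N+300t^2,
\end{equation}
where the second bound uses $3n^2\{1-n^2/(400t^2)\}\le300t^2$.

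\begin{thm}\label{compare}
Let $N\ge256$.
The following hold for every admissible choice of the two pairs.
\begin{enumerate}
\item[(a).] If $N/4+2\le n\le5N/16-3$, a cap that minimizes $A_4$ among caps of size $n$ is not tight.
Hence every traditional minimum aberration design has a larger $K_{02}(1)$ than the conditional optimum.
\item[(b).] If $0.2425N\le n\le N/4+2$, the conditional optimum has $K_{02}(0)=K_{02}(1)=0$.
With $\theta=4n/N$, every traditional minimum aberration design has
\[
K_{02}(1)\ge(14\theta-11-2.912\,\theta^4)N/28-O(1).
\]
The bracket exceeds $0.002$ throughout this range.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), suppose that $T$ is tight and minimizes $A_4$ among caps of size $n$.
Put $w=n/t-16$.
If $n\le17t$, then
\[
\Phi_1(w)-1.664(16+w)^4/64\ge112-66w+54w^2>90 .
\]
Since $90t^3>300t^2$, Theorem \ref{lower}(a) and (\ref{trad}) give $E(T)>E(T^*)$, a contradiction.

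If $n>17t$, the construction behind (\ref{upper}) with $u=20t-n$ gives a cap of size $n$.
So $E(T)<t^3\{\Phi_2(w)+89\}$.
By Theorem \ref{lower}(b), $T=C_5\setminus B$ with $B$ confined to two classes.
We use a balancing step like that of Xu and Cheng (2008, Lemma 2).
For any $u$-subset $B$ of $C_5$ with $u_1,\dots,u_5$ points in the five classes, (\ref{split}) gives
\[
E(C_5\setminus B)=c+(18h-12u)\sum u_i^2+8\sum u_i^3+E(B),
\]
where $c$ depends only on $h$ and $u$.
Here $3\le u<h$, so our $B$ has some $u_i\ge2$.
Replace a point of $B$ in that class by a point in a class missed by $B$.
Both power sums decrease.
The new point is alone in its class and so lies in no word of length four in $B$.
Hence $E(B)$ does not increase and $E(T)$ decreases, again a contradiction.

For (b), start from the design in Theorem \ref{main}(d), and delete $N/4+2-n<t$ factors from one outer class.
The result has $K_{02}(0)=K_{02}(1)=0$.

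Now consider any design for which $U$ is a cap, and put $q=N/4$.
Choose one point of $U$ in every nonzero coset of $L_i$ that meets $U$.
A three-dimensional subspace of $V/L_i$ has seven nonzero cosets, forming a Fano plane.
Suppose that six of them have chosen points.
These six contain four lines.
The chosen points on each line sum to a nonzero member of $L_i$, so two of the four lines have the same sum.
Their symmetric difference is a word of length four.
If all seven cosets have chosen points, there are at least three such words, since each word lies in only three of the seven 6-subsets.
Thus a plane with $j$ missed cosets supplies at least $3-2j$ words.

Each word obtained in this way spans its plane, so none is counted twice.
There are $(q-1)(q-2)(q-4)/168$ planes, and the average of $j$ is $7\mu_i/(q-1)$.
Therefore
\[
A_4(U)\ge(q-2)(q-4)(3q-3-14\mu_i)/168 .
\]
A traditional minimum aberration design has $A_4(U)\le A_4(T^*)$.
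By (\ref{trad}), $14\mu_i\ge(3-2.912\,\theta^4)q-O(1)$, and Theorem \ref{tight}(a) gives the stated bound.
The bracket is increasing for $0.97\le\theta\le1.04$ and exceeds $0.002$ at $\theta=0.97$.
\end{proof}

The upper limit in (a) cannot be raised by two.
For $n=5N/16-1$ and $n=5N/16$, Theorem \ref{main}(b) gives a twin equal to $C_5$ with at most one point removed.
This design has traditional minimum aberration by Chen and Cheng (2006, Theorem 4.1).

\subsection{Complementary sets}

The disagreement recurs at larger numbers of factors.
We use the following result of Chen and Hedayat (1996).
Suppose that a set of nonzero vectors minimizes $A_3$ for its size, and that its complement in $V\setminus\{0\}$ has between $M/2$ and $M-1$ points, where $M$ is a power of two.
Then that complement spans a subspace of size $M$.

\begin{thm}
Let $M$ be a power of two with $256\le M\le N$, and let $n=N-M+n'$ with $M/4+2\le n'\le5M/16-3$.
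Then no regular design with $N$ runs and $n$ factors has minimum aberration under both the traditional and the conditional model.
There are $N/8-4\log_2N+12$ such values of $n$.
\end{thm}

\begin{proof}
The case $M=N$ is Theorem \ref{compare}(a), so let $M<N$.
For a subspace $W$ of size $M$ and $S'\subseteq W\setminus\{0\}$, put $S=(V\setminus W)\cup S'$.
No word of $S$ has exactly one point outside $W$.
Also, the number of $k$-subsets of $V\setminus W$ with a given nonzero sum in $W$ does not depend on that sum.
It follows that $A_3(S)-A_3(S')$ and $A_4(S)-A_4(S')$ depend only on $N$, $M$ and $|S'|$.

Suppose that $T$ is optimal under both models.
By the quoted result, $T=(V\setminus W)\cup T'$ for such a $W$.
Hence $T'$ is a cap minimizing $A_4$ among caps of size $n'$ in $W$.

Adding $V\setminus W$ to a tight $n'$-factor design in $W$ gives an admissible competitor.
By the same result, its set of unconditional factors has the least $A_3$ of all sets of size $m$.
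So the set $U$ of our design attains this minimum too.
Its complement spans a subspace of size $M$, which contains the complement of $T$ and so equals $W$.
Thus $b_1,d_1,b_3,d_3\in W$, and $T'$ is an admissible design in $W$.

Passing from $T'$ to $T$ adds $N-M$ to each $\lambda_i$.
Comparison with the competitor therefore shows that $T'$ is tight.
This contradicts Theorem \ref{compare}(a).
Finally, the ranges for different $M$ are disjoint, and each contains $M/16-4$ integers.
\end{proof}

\section{Concluding remarks}

In the range $N/4+2\le n\le N/2$, the second term of Chang's criterion forces the unconditional factors to meet every coset of both pairs.
Theorem \ref{main} determines the resulting number of words of length four up to $O(N^2)$.
Near $n=N/4$ the loss is substantial in both directions.
At $n=N/4+2$, the conditional optimum has asymptotically at least $6.5\%$ more words of length four than the traditional one.
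The traditional optimum, in turn, has $K_{02}(1)$ of order $N$ where zero is possible.

We have identified the optimum for the whole sequence $K$ only at $n=N/4+2$.
For larger $n$, Theorem \ref{main} narrows the search, but the choice of points in the incomplete classes remains.
We have not decided how often the criteria agree for $5N/16<n<N/2$ or for $n<0.2425N$.
The structure theory of Section 3 is specific to regular designs, and we do not know whether a nonregular design can go below the bounds of Theorem \ref{lower}.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Block, R. M. and Mee, R. W. (2003). Second order saturated resolution IV designs. \emph{J. Statist. Theory Appl.} 2, 96--112.
\item Bruen, A. A. and Wehlau, D. L. (1999). Long binary linear codes and large caps in projective space. \emph{Des. Codes Cryptogr.} 17, 37--60.
\item Chang, M.-C. (2019). An aberration criterion for conditional models. arXiv:1911.00717.
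\item Chen, H. and Cheng, C.-S. (2006). Doubling and projection: a method of constructing two-level designs of resolution IV. \emph{Ann. Statist.} 34, 546--558.
\item Chen, H. and Hedayat, A. S. (1996). $2^{n-l}$ designs with weak minimum aberration. \emph{Ann. Statist.} 24, 2536--2548.
\item Chen, H. and Hedayat, A. S. (1998). $2^{n-m}$ designs with resolution III or IV containing clear two-factor interactions. \emph{J. Statist. Plann. Inference} 75, 147--158.
\item Chun, C., Douthitt, J. D., Ge, W., Huynh, T., Kroeker, M. E. and Nelson, P. (2025). Rainbow triangles and the Erd\H{o}s--Hajnal problem in projective geometries. Preprint.
\item Davydov, A. A. and Tombak, L. M. (1990). Quasiperfect linear binary codes with distance 4 and complete caps in projective geometry. \emph{Problems Inform. Transmission} 25, 265--275.
\item Fries, A. and Hunter, W. G. (1980). Minimum aberration $2^{k-p}$ designs. \emph{Technometrics} 22, 601--608.
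\item Gallai, T. (1967). Transitiv orientierbare Graphen. \emph{Acta Math. Acad. Sci. Hungar.} 18, 25--66.
\item Gy\'arf\'as, A. and Simonyi, G. (2004). Edge colorings of complete graphs without tricolored triangles. \emph{J. Graph Theory} 46, 211--216.
\item Kemperman, J. H. B. (1960). On small sumsets in an abelian group. \emph{Acta Math.} 103, 63--88.
\item Mukerjee, R., Wu, C. F. J. and Chang, M.-C. (2017). Two-level minimum aberration designs under a conditional model with a pair of conditional and conditioning factors. \emph{Statist. Sinica} 27, 997--1016.
\item Rothaus, O. S. (1976). On ``bent'' functions. \emph{J. Combin. Theory Ser. A} 20, 300--305.
\item Xu, H. and Cheng, C.-S. (2008). A complementary design theory for doubling. \emph{Ann. Statist.} 36, 445--457.
\end{list}

\end{document}
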